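# Switching Between SGD and SAM Obeys a Three-Quarters Law in Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) observed that a short final phase of Sharpness-Aware Minimization (SAM) does about as well as full SAM training, while a long initial phase is mostly lost. They conjectured that the last optimizer decides the solution. We prove both effects, with sharp thresholds, for smooth normalized networks in a valley of minima with persistent minibatch noise. We analyze standard minibatch SAM with an arbitrary constant learning rate $\eta$, an arbitrary constant radius, and small or zero weight decay $\lambda$.

Over $T$ steps, the effect of any interleaving of SAM and SGD is governed by one number: a discounted count of the SAM steps divided by $\tau^{3/4}$, where $\tau\asymp\min\{T,1/(\eta\lambda)\}$. If this number diverges, training ends with an arbitrarily long gradient flow of a scale-free sharpness. If it vanishes and the noise explores the valley, the rescaled final weights have the same limit law as under SGD alone. Consequently, *$K$ late SAM steps close the gap between SGD and full SAM if and only if $K\gg\tau^{3/4}$*, and no other placement needs fewer. Early SAM is forgotten abruptly, after $(\log\tau)/(12\eta\lambda)$ steps of SGD. The conjecture holds for every fixed switching proportion exactly when $\eta\lambda T/\log T\to\infty$.

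## 1 Introduction

SAM (Foret et al., 2021) often improves on SGD, but each step costs two gradients. It therefore matters which steps need it. Following an observation of Andriushchenko & Flammarion (2022), Zhou et al. (2025) switched between the two optimizers and plotted test loss and sharpness against the proportion of SAM. When SAM comes last, the curves drop to the level of full SAM almost as soon as the proportion is positive. When SAM comes first, they stay near the level of SGD until the proportion is large.

Existing theory explains neither curve. Zhou et al. prove separate statements about stability, confinement and convergence for a simplified update. These do not compare a switched run with a full SAM run, and the early phase is left open. Analyses of SAM along a manifold of minima (Wen et al., 2023) describe one optimizer run on its own.

In this work, we determine both curves for normalized networks. *A fraction of SAM steps slightly larger than $T^{-1/4}$, placed at the end, recovers asymptotically all of the improvement of full SAM in loss and in sharpness.* Without weight decay the exponent is optimal. With weight decay the required number of steps stops growing once $T$ exceeds $1/(\eta\lambda)$. Both facts follow from a formula valid for every schedule (Theorem 3.1).

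Next, we identify the network that is selected. Above the threshold, late SAM and full SAM follow the same gradient flow along the valley for a time that tends to infinity. They reach the same minimum whenever they start in the same basin of this flow (Theorem 4.2).

Finally, we turn to the early phase. Below the threshold, SGD with exploring noise erases the effect of SAM (Theorem 5.1). This gives an explicit critical proportion for early SAM and settles the conjecture of Zhou et al. in our setting (Corollary 5.2). It also gives the exact limit law of late SAM across the transition (Theorem 5.3).

## 2 Background and Preliminaries

**Notation and setup.** The parameter $\theta=(\theta_1,\dots,\theta_m)$ consists of nonzero blocks. Each minibatch loss $\mathcal L_\xi$ is unchanged when a block is multiplied by a positive number. This is the usual model of normalization layers (Li & Arora, 2020). The minibatches $\xi_t$ are i.i.d. and may have any fixed size. Put

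$$\mathcal L=\mathbb E\mathcal L_\xi,\qquad H=\nabla^2\mathcal L,\qquad \Sigma=\mathbb E\,\nabla\mathcal L_\xi\nabla\mathcal L_\xi^\top,\qquad G=\mathbb E\|\nabla\mathcal L_\xi\|.$$

If the minibatches are fresh samples, $\mathcal L$ is the test loss. To first order, $\rho G$ is the average increase of the minibatch loss under its worst perturbation of size $\rho$. We write $\bar\theta=(\theta_j/\|\theta_j\|)_j$, and $\nabla_j$ for the gradient in block $j$.

**Assumption 1 (Valley).** $\Gamma$ is a smooth embedded manifold, invariant under block scalings, and $\bar\Gamma=\{\bar\theta:\theta\in\Gamma\}$ is compact and connected. Near $\bar\Gamma$ the $\mathcal L_\xi$ are $C^\infty$, with each derivative bounded uniformly in $\xi$. On $\Gamma$ we have $\mathcal L=\mathcal L^\star$, $\nabla\mathcal L=0$ and $H\succeq0$, and $\ker H$ is the tangent space of $\Gamma$.

**Assumption 2 (Persistent noise).** $\|\nabla_j\mathcal L_\xi\|$ is bounded below on $\bar\Gamma$, uniformly in $j$ and $\xi$, and $\operatorname{Tr}(\Sigma H)>0$ on $\Gamma$.

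For example, take any smooth network $f(x;\theta/\|\theta\|)$ with the squared loss. Draw each minibatch without replacement, and perturb the labels $y_i$ by fresh noise $\pm\sigma$. By Sard's theorem, for almost every label vector the gradients $\nabla f(x_i;\cdot)$ are linearly independent wherever all labels are fitted. Every component of that set then satisfies both assumptions.

**SAM and the switching method.** A *schedule* is a deterministic sequence $\chi_t\in\{0,1\}$, where $1$ means SAM and $0$ means SGD. With $\delta=\eta\lambda$ and $a=1-\delta$, the update is

$$\theta^{t+1}=a\theta^t-\eta\nabla\mathcal L_{\xi_t}\Big(\theta^t+\chi_t\rho\,\frac{\nabla\mathcal L_{\xi_t}(\theta^t)}{\|\nabla\mathcal L_{\xi_t}(\theta^t)\|}\Big).\tag{1}$$

Define

$$\tau_t=\sum_{k<t}a^{4k},\qquad D_t=\sum_{k<t}a^{3(t-1-k)}\chi_k,\qquad \tau=\tau_T\asymp\min\{T,1/\delta\},\qquad \boxed{R=\frac{D_T}{\tau^{3/4}}}.$$

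**Regime.** The losses and $\eta,\rho>0$ are fixed, and $T\to\infty$. The schedule, the weight decay and $\theta^0$ may depend on $T$. We require $0\le\lambda\le T^{-c_0}$ for some $c_0>0$.

Time starts once the run has reached the valley. Precisely, with $N_t=\|\theta^t\|$, we assume

$$\operatorname{dist}(\bar\theta^0,\bar\Gamma)\to0,\qquad \|\theta_j^0\|\asymp N_0\ \text{ for all }j,\qquad 1\ll N_0\ll\tau^{1/4}.$$

The norm $N_0$ may diverge arbitrarily slowly. Any run of SGD without weight decay that converges to the valley passes through such states, since its block norms then grow like $t^{1/4}$.

This regime and Assumptions 1 and 2 are in force throughout. We write $X\asymp_P b$ if $X/b$ and $b/X$ are bounded in probability, and $\Rightarrow$ for convergence in law.

## 3 A Vanishing Fraction of Late SAM Steps Closes the Gap

We begin with the loss and the Hessian sharpness, both of which Zhou et al. plot.

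**Theorem 3.1 (Proof in Appendix B.3).** For every schedule,

$$\|H(\theta^T)\|_2\asymp_P\frac{\tau^{-1/2}}{(1+R)^{2/3}},\qquad \mathcal L(\theta^T)-\mathcal L^\star\asymp_P\frac{\tau^{-1/2}}{(1+R)^{2/3}}.$$

SGD has $R=0$ and full SAM has $R\asymp\tau^{1/4}$, so their orders are $\tau^{-1/2}$ and $\tau^{-2/3}$. Let $F$ be either quantity in the theorem. A schedule *closes the gap* if

$$\frac{F(\theta^T)-F(\theta^T_{\rm SAM})}{F(\theta^T_{\rm SGD})-F(\theta^T_{\rm SAM})}\to0\quad\text{in probability}.$$

**Corollary 3.2.** A schedule closes the gap if and only if $R\to\infty$. In particular, $K$ final SAM steps close it if and only if $K/\tau^{3/4}\to\infty$. No schedule with $O(\tau^{3/4})$ SAM steps closes it.

*Proof.* By Theorem 3.1, $F(\theta^T_{\rm SAM})/F(\theta^T_{\rm SGD})\to0$ and $F(\theta^T)/F(\theta^T_{\rm SGD})\asymp_P(1+R)^{-2/3}$. Any $K$ SAM steps give $D_T\le K$, and the last $K$ give $D_T\asymp\min\{K,\tau\}$. ∎

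| Placement of $K$ SAM steps | The gap is closed if and only if |
|---|---|
| At the end | $K\gg\tau^{3/4}$ |
| Evenly spaced | $K\gg T\tau^{-1/4}$ |
| At the start, with $K\asymp T$ | $\eta\lambda(T-K)-\frac1{12}\log\tau\to-\infty$ |

*Table 1: Three instances of Corollary 3.2.*

Closing the gap is an additive statement. Matching the order $\tau^{-2/3}$ itself requires $D_T\asymp\tau$. Also, the Hessian can be reduced by rescaling the weights without changing the network (Dinh et al., 2017). We therefore turn to the direction of the weights, which determines the function computed.

## 4 How Late SAM Selects the Minimum of Full SAM

Let $\Phi(\theta)$ be the limit of the gradient flow of $\mathcal L$ started at $\theta$. The current minimum, at unit norm, is

$$u^t=\Phi(\theta^t)/N_t\in\mathcal M:=\{u\in\Gamma:\|u\|=1\}.$$

The restriction of $G$ to $\mathcal M$ is a sharpness that ignores the overall scale of the weights. Let $\psi_s$ be the Riemannian gradient flow

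$$\dot u=-\operatorname{grad}_{\mathcal M}\log G(u).$$

Since $G(u)\asymp1/\min_j\|u_j\|$, the sublevel sets of $G$ in $\mathcal M$ are compact, and the flow exists for all $s\ge0$.

Zhou et al. proposed that late SAM first escapes the minimum found by SGD and then settles at a flatter one in the same valley. Table 2 gives the form that this picture takes here.

| Phase | Steps after the switch | Claim | Result |
|---|---|---|---|
| I | of order $\tau^{1/2}$ | SAM moves a bounded distance from SGD and stays in the valley. | Proposition 4.1 |
| II | of order $\tau^{3/4}$ or more | SAM follows $\psi$ along the valley, as full SAM does. | Theorems 4.2 and 5.3 |

*Table 2: The two phases and their durations.*

### 4.1 Phase I: a bounded displacement

**Proposition 4.1 (Proof in Appendices B.2 and B.3).** For every schedule, $\max_{t\le T}\|\theta^t/N_t-u^t\|\to0$ in probability.

Suppose further that we switch from SGD to SAM at $t_0\ge T/2$, with $T-t_0\gg\tau^{1/2}$. Continue SGD in parallel with the same minibatches. For fixed $s>0$ and $t=t_0+\lfloor sN_{t_0}^2/\eta\rfloor$,

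$$\theta^t_{\rm SGD\to SAM}-\theta^t_{\rm SGD}=-\rho\int_0^se^{-rH(u^{t_0})}\nabla G(u^{t_0})\,dr+o_P(1).$$

The component normal to the valley saturates exponentially fast, while the tangential component keeps growing. No linear instability is involved.

### 4.2 Phase II: a long flow in few steps

**Theorem 4.2 (Proof in Appendix B.4).** Suppose $R\to\infty$.

(i) For every $s>0$ there are a deterministic time $t_0$ and a random $S\ge s$ such that $u^T=\psi_S(u^{t_0})+o_P(1)$.

(ii) Suppose SAM is used exactly on an interval $[t_0,t_1)$. Let $U$ be a connected component of a sublevel set $\{G<\gamma\}$ in $\mathcal M$. Let $Q\subset\mathcal M$ be a compact set whose flow lines all enter $U$. Then

$$\mathbb P(u^{t_0}\in Q,\ u^T\notin U)\to0,\qquad u^T=u^{t_1}+o_P(1).$$

In particular, let $u^\star$ be a local minimizer and an isolated critical point of $G$ on $\mathcal M$. If $Q$ is a compact subset of its basin, then $u^T\to u^\star$ in probability on the event $\{u^{t_0}\in Q\}$.

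**Support for the late-phase observation.** Part (ii) applies to full SAM, with $t_0=0$. It also applies to late SAM, with $t_0=T-K$ and $K\gg\tau^{3/4}$. If they start in the same basin, the two runs converge to the same network, and hence agree on every continuous test metric.

The reason for the exponent is as follows. An SGD step adds an amount of order one to $N^4$, and a SAM step adds an amount of order one to $N^3$ (Lemma B.2). Thus $\tau^{3/4}$ SAM steps weigh as much as the whole SGD history. On windows where the effect of the noise is negligible, the growth of $\log N$, corrected for weight decay, equals the time travelled along $\psi$ (Lemma B.5).

**Comparison** with other limiting flows. Wen et al. (2023) derive flows for full-batch and single-sample SAM as $\eta,\rho\to0$, over bounded flow time. Here $\eta$ and $\rho$ are fixed, the flow time diverges, and SGD may run before and after.

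## 5 When Is Early SAM Forgotten?

Let $q_t=(a^{4t}N_0^4+\tau_t)^{1/4}$, so that $q_T\sim\tau^{1/4}$. Let $P$ be the orthogonal projection onto the tangent space of $\Gamma$. The slow motion of SGD is described by the following diffusion on $\Gamma$, which is of the type derived by Katzenberger (1991) and Li, Wang & Yu (2022):

$$dz=\Big(-\frac z4+\frac{\eta^2}2\partial^2\Phi(z)[\Sigma(z)]\Big)ds+\eta\,(P\Sigma P)^{1/2}(z)\,dW.\tag{2}$$

For SGD to forget SAM, it must be able to forget its own starting point. The next assumption ensures this.

**Assumption 3 (Exploring noise).** $v^\top\Sigma(w)v>0$ for every $w\in\bar\Gamma$ and every nonzero $v$ tangent to $\bar\Gamma$ at $w$.

**Theorem 5.1 (Proof in Appendix B.5).** Consider any schedule with $R\to0$.

(i) For every $s>0$ there is a deterministic $t_0$ with the following property. The path $(\theta^t/q_t)_{t_0\le t\le T}$, with step $t$ lasting time $q_t^{-4}$, is tight, and each of its limits solves (2) on $[0,s]$.

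(ii) Under Assumption 3, $\theta^T/\tau^{1/4}\Rightarrow\pi$. The law $\pi$ on $\Gamma$ depends only on the losses and on $\eta$. In particular, it is the limit law of SGD alone.

**Corollary 5.2 (Proof in Appendix B.6).** Use SAM for the first $K\asymp T$ steps and SGD afterwards. Put $\Delta=\eta\lambda(T-K)-\frac1{12}\log\tau$.

(i) If $\Delta\to-\infty$, the schedule closes the gap and $u^T=u^K+o_P(1)$.

(ii) If $\Delta\to+\infty$, loss and sharpness have the same order as under SGD. Under Assumption 3, $\theta^T/\tau^{1/4}\Rightarrow\pi$.

If $K/T\to\varphi\in(0,1)$ and $\eta\lambda T/\log T\to\nu\in[0,\infty]$, then (i) holds for $\varphi>\varphi_c$ and (ii) holds for $\varphi<\varphi_c$, where

$$\varphi_c=1-\frac1{12\nu}.$$

**The conjecture of Zhou et al.** Suppose Assumption 3 holds. A final SAM phase of any fixed proportion always closes the gap. A final SGD phase of any fixed proportion erases the preceding SAM exactly when $\eta\lambda T/\log T\to\infty$. For $1/12<\nu<\infty$, the late-SAM curve jumps at proportion $0$ and the early-SAM curve jumps at $\varphi_c\in(0,1)$. This is the asymmetry that they report. For $\nu\le1/12$, which includes $\lambda=0$, early SAM is never forgotten at a fixed proportion, and the conjecture fails.

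Theorem 5.1 also identifies the state at a late switch, which gives the whole transition for late SAM. Let $\Psi_b$ be the gradient flow $\dot z=-P\nabla G(z)$ on $\Gamma$, and let $Z\sim\pi$.

**Theorem 5.3 (Proof in Appendix B.6).** Suppose Assumption 3 holds, and use SAM for the last $K$ steps, where $\limsup K/T<1$.

(i) If $K/\tau^{3/4}\to k\in[0,\infty)$, then $\theta^T/\tau^{1/4}\Rightarrow\Psi_{\eta\rho k}(Z)$.

(ii) If $K/\tau^{3/4}\to\infty$, $m=1$, and $G$ is a Morse function on $\mathcal M$, then $u^T\Rightarrow\lim_{s\to\infty}\psi_s(Z/\|Z\|)$. This law is supported on the local minimizers of $G$ and gives each of them positive mass.

The limit in (ii) does not depend on $K$, $\rho$, $\lambda$ or $\theta^0$. So beyond the threshold the limiting curve of every continuous test metric is constant, even with many basins. If $G$ has one local minimizer, this is also the limit of full SAM from almost every fixed starting direction in $\mathcal M$. If it has several, full SAM keeps the basin of its initialization and late SAM does not. Hence the basin condition in Theorem 4.2 cannot be dropped.

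**Example 5.4.** Let $u=\theta/\|\theta\|\in\mathbb R^3$ and

$$\mathcal L_\xi=\tfrac12u_3^2+e\big[(2+u_1)u_3+\epsilon u_i\big],$$

with $\xi=(e,i)$ uniform on $\{\pm1\}\times\{1,2\}$. The valley $\mathcal M$ is the equator, and all three assumptions hold. On it $G=2+u_1+O(\epsilon^2)$ in $C^2$. For small $\epsilon>0$, $G$ is Morse with the single local minimizer $u^\star=(-1,0,0)$.

Start in any fixed direction on the equator other than $-u^\star$. Full SAM, late SAM above the threshold, and early SAM with $\varphi>\varphi_c$ all converge to $u^\star$. SGD, late SAM with $K\ll\tau^{3/4}$, and early SAM with $\varphi<\varphi_c$ share one limit law, which has a positive density on the equator.

**Comparison** with fast equilibrium. For SGD alone, Theorem 5.1(ii) is a version of the theorem of Li, Wang & Yu (2022). What is new is that the equilibrium withstands every schedule with $R\to0$, and no schedule with $R\to\infty$.

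## 6 Conclusion and Limitations

For normalized networks in a noisy valley, the ratio $R$ determines whether a mixed run behaves like SAM or like SGD. Late SAM takes effect after $\tau^{3/4}$ steps, while undoing early SAM takes $(\log\tau)/(12\eta\lambda)$ steps.

**Limitations.** The results are asymptotic, and their constants depend on the network. We do not analyze the descent into the valley, momentum, nonsmooth activations, or parameters without scale invariance. Assumption 2 excludes exact interpolation, which is the setting of the theory of Zhou et al. Assumption 3 is stronger and fails for pure label noise. It is used only to identify limit laws. Zhou et al. also report late-phase effects for unnormalized SAM, ASAM and adversarial training, which our theorems do not explain.

## References

- Andriushchenko, M., and Flammarion, N. (2022). Towards understanding sharpness-aware minimization. *ICML*.
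- Arata, S. (2026). Understanding and enhancing the phase-dependent acceleration of SAM. arXiv:2612.23798.
- Arora, S., Li, Z., and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Compagnoni, E. M., et al. (2023). An SDE for modeling SAM: theory and insights. *ICML*.
- Dai, Y., Ahn, K., and Sra, S. (2023). The crucial role of normalization in sharpness-aware minimization. *NeurIPS*.
- Das, M., et al. (2026). Do deep networks forget initialization? arXiv:2605.29152.
- Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. (2017). Sharp minima can generalize for deep nets. *ICML*.
- Falconer, K. J. (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*
- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
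- Hairer, M., Mattingly, J., and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem. *Probab. Theory Related Fields*.
- Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*
- Li, B., Zhang, L., and He, N. (2024). Implicit regularization of sharpness-aware minimization for scale-invariant problems. arXiv:2410.14802.
- Li, Z., and Arora, S. (2020). An exponential learning rate schedule for deep learning. *ICLR*.
- Li, Z., Lyu, K., and Arora, S. (2020). Reconciling modern deep learning with traditional optimization analyses. *NeurIPS*.
- Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? *ICLR*.
- Li, Z., Wang, T., and Yu, D. (2022). Fast mixing of stochastic gradient descent with normalization and weight decay. *NeurIPS*.
- Li, Z., Wang, Y., and Wang, Z. (2024). Fast equilibrium of SGD in generic situations. *ICLR*.
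- Luo, H., et al. (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. arXiv:2509.18001.
- Lyu, K., Li, Z., and Arora, S. (2022). Understanding the generalization benefit of normalization layers: sharpness reduction. *NeurIPS*.
- Mastromichalakis, S. (2026). Temperon: full-time SAM quality at a third less wall-clock. arXiv:2609.17575.
- Stroock, D. W., and Varadhan, S. R. S. (1972). On the support of diffusion processes. *Sixth Berkeley Symposium*.
- Stroock, D. W., and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.
- Watts, I., et al. (2026). Sharpness-aware pretraining mitigates catastrophic forgetting. arXiv:2605.02105.
- Wen, K., Ma, T., and Li, Z. (2023). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
- Zhou, Z., Wang, M., Mao, Y., Li, B., and Yan, J. (2025). Sharpness-aware minimization efficiently selects flatter minima late in training. *ICLR*. arXiv:2410.10373.

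## A Related Work

**Timing of SAM.** Watts et al. (2026) and Mastromichalakis (2026) give further empirical support for a final SAM phase. Arata (2026) compares bounds on the loss for SAM and SGD in the middle of training. Das et al. (2026) study how long networks remember their initialization. We know of no earlier proof of a threshold for switching between SGD and SAM.

**Implicit bias of SAM.** The penalty $\rho G$ appears in the SDE models of Compagnoni et al. (2023) and Luo et al. (2025). Dai et al. (2023) show that normalizing the perturbation keeps SAM moving along the minima. Li, Zhang & He (2024) show that SAM balances the norms of the factors in a product.

**Normalized networks.** The growth and equilibrium of the norm under SGD are studied by Arora et al. (2019) and Li, Lyu & Arora (2020). The latter pose the fast equilibrium conjecture, treated by Li, Wang & Yu (2022) and Li, Wang & Wang (2024). Lyu et al. (2022) obtain a sharpness-reducing flow on the sphere for full-batch gradient descent.

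**Techniques.** Following $\Phi(\theta^t)$ in place of $\theta^t$ is the method of Katzenberger (1991) and Li, Wang & Arora (2022). The trapping argument in Appendix B.4 follows the theory of stochastic approximation (Benaïm, 1999). The mixing proof uses asymptotic coupling (Hairer et al., 2011).

## B Proofs

The positive constants $c,C$ may change from line to line and do not depend on $T$ or on the schedule. We take $T$ large, so that $a\ge1/2$. The symbol $\mathbb E_t$ denotes expectation given $\xi_0,\dots,\xi_{t-1}$. Scale invariance gives

$$\langle\nabla_j\mathcal L_\xi(\theta),\theta_j\rangle=0,\qquad \nabla_j\mathcal L_\xi(\theta)=\|\theta_j\|^{-1}\nabla_j\mathcal L_\xi(\bar\theta).\tag{3}$$

The $k$-th derivative of $\mathcal L_\xi$ is homogeneous of degree $-k$.

We use these standard facts (Falconer, 1983; Li, Wang & Arora, 2022). Under Assumption 1, $\Phi$ is a smooth map from a neighborhood of $\Gamma$ onto $\Gamma$, and $\partial\Phi\,\nabla\mathcal L=0$ there. On $\Gamma$, $\Phi$ is the identity and $\partial\Phi=P$. By (3), we also have $\Phi(c\theta)=c\Phi(\theta)$ and $\|\Phi_j(\theta)\|=\|\theta_j\|$.

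### B.1 A deterministic model of the norm

Define $n_0=N_0$ and

$$n_{t+1}^4=a^4n_t^4+1+\chi_tn_t.$$

For $\chi\equiv0$ this recursion gives $q_t$. For a window $I=[t_0,t_1]$, put

$$A(I)=\sum_{t_0\le t<t_1}\chi_tn_t^{-3},\qquad B(I)=\sum_{t_0\le t<t_1}n_t^{-4}.$$

**Lemma B.1.**

(a) The sequence $q_t$ is nondecreasing, $n_t\ge q_t$, and $n_t^3\asymp q_t^3+D_t$. In particular, $n_T^3\asymp\tau^{3/4}(1+R)$.

(b) We have $n_t^3\le C\tau$, $\delta n_t^3\le C$ and $|n_{t+1}/n_t-1|\le Cn_t^{-3}$.

(c) For every $c>0$, $\sum_{t\le T}\exp(-c\sqrt{n_t})\to0$.

(d) If $R\to\infty$, then $A([0,T])\to\infty$. Moreover, $A([t_0,T])=O(1)$ implies $B([t_0,T])=O(R^{-4/3})$.

*Proof.* (a) We have $q_{t+1}^4-q_t^4=a^{4t}(1-(1-a^4)N_0^4)\ge0$, because $\delta N_0^4=o(1)$. Induction gives $n_t\ge q_t$.

Let $f(x)=(a^4x^4+1)^{3/4}$. By the mean value theorem,

$$c\chi_t\le n_{t+1}^3-f(n_t)\le C\chi_t.$$

Since $f(x)\ge a^3x^3$, this gives $n_t^3\ge cD_t$. Since $f(x)-a^3x^3$ is decreasing and $q_{t+1}^3=f(q_t)$, it also gives

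$$n_{t+1}^3-q_{t+1}^3\le a^3(n_t^3-q_t^3)+C\chi_t.$$

Hence $n_t^3\le q_t^3+CD_t$.

(b) Use $D_t\le C\tau$, $\delta\tau\le1$ and the recursion.

(c) By (a), $\sqrt{n_t}\ge c'(\sqrt{N_0}+\min\{t,\tau\}^{1/8})$. The claim follows because $N_0\to\infty$ and $\tau$ grows at least like a power of $T$.

(d) Put $r_t=D_t/q_t^3$, so that $r_0=0$ and $r_T\sim R$. Then

$$1+r_{t+1}\le1+r_t+\chi_tq_t^{-3}\le(1+r_t)(1+C\chi_tn_t^{-3}).$$

Thus $1+r_T\le(1+r_t)e^{CA([t,T])}$, and $t=0$ gives the first claim.

On a final window with bounded $A$, this inequality shows that $r_t\to\infty$ uniformly. So $n_t^3\asymp D_t$ there, and $D_{t+1}\le a^3D_t(1+C\chi_tn_t^{-3})$. Iterating gives $n_t^{-3}=O(a^{3(T-t)}/D_T)$. Therefore $B=O(\tau D_T^{-4/3})=O(R^{-4/3})$. ∎

### B.2 The run stays in the valley

**Lemma B.2.** Let $\theta^+$ be the result of one step (1) from $\theta$, and let $N_{\min}=\min_j\|\theta_j\|$. There is $\epsilon_0>0$ such that, if $\operatorname{dist}(\bar\theta,\bar\Gamma)\le\epsilon_0$ and $N_{\min}$ is large, then for all $j$ and $\xi$,

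$$c_1(1+\chi N_{\min})\le\|\theta_j^+\|^4-a^4\|\theta_j\|^4\le C_1(1+\chi N_{\min}).$$

The constants do not depend on the ratios of the block norms.

*Proof.* Put $g=\nabla\mathcal L_\xi(\theta)$, $e=\chi\rho g/\|g\|$ and $g'=\nabla\mathcal L_\xi(\theta+e)$. By (3) and Assumption 2, $\|g_j\|\asymp1/\|\theta_j\|$ and $\|g\|\asymp1/N_{\min}$.

After dividing each block by its norm, the perturbation has size at most $\rho/N_{\min}$. So

$$\|g_j'-g_j\|\le\frac C{\|\theta_j\|N_{\min}}\le\tfrac12\|g_j\|.$$

Since $\langle g_j',\theta_j+e_j\rangle=0$,

$$\|\theta_j^+\|^2-a^2\|\theta_j\|^2=2a\eta\langle g_j',e_j\rangle+\eta^2\|g_j'\|^2\asymp\frac{\chi N_{\min}+1}{\|\theta_j\|^2}.$$

Multiply by $\|\theta_j^+\|^2+a^2\|\theta_j\|^2\asymp\|\theta_j\|^2$. ∎

**Lemma B.3.** Let $d_t=\operatorname{dist}(\bar\theta^t,\bar\Gamma)$. There is a deterministic $\varepsilon_T\to0$ such that, with probability tending to one,

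$$cn_t\le\|\theta_j^t\|\le Cn_t\quad\text{and}\quad d_t\le\varepsilon_T\qquad\text{for all }j\text{ and }t\le T.\tag{4}$$

For deterministic $t\in[T/2,T]$ we also have $n_td_t=O_P(1)$.

*Proof.* Let $\sigma$ be the first time that $d_t>\epsilon_0$. Choose $c\le1\le C$ so that the norm bounds in (4) hold at time $0$, with $c^3\le c_1$ and $C^3\ge C_1$. Lemma B.2 and induction give these bounds for all $t\le\sigma$.

Let $V_t=\mathcal L(\theta^t)-\mathcal L^\star$, fix $t<\sigma$, and write $n=n_t$. For small $\epsilon_0$, Assumption 1 gives $V_t\asymp d_t^2$ and $\|\nabla\mathcal L(\theta^t)\|^2\asymp V_t/n^2$. The corresponding estimates, and $\|\nabla^2\mathcal L_\xi\|\le C/n^2$, hold within distance $\rho+1$ of $\theta^t$.

By scale invariance, $\mathcal L(\theta^{t+1})=\mathcal L(\theta^t-\eta g'/a)$. Here $\|g'\|\le C/n$ and $\mathbb E_tg'=\nabla\mathcal L(\theta^t)+O(n^{-2})$. Taylor's theorem and Young's inequality give

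$$\mathbb E_tV_{t+1}\le V_t-\frac{cV_t}{n^2}+\frac{C\sqrt{V_t}}{n^3}+\frac C{n^4}\le\Big(1-\frac{c'}{n^2}\Big)V_t+\frac{C'}{n^4}.$$

Put $Y_t=(1+n_t^2V_t)^{1/2}$. By Lemma B.1(b) and Jensen's inequality, there is $\kappa>0$ with

$$\mathbb E_tY_{t+1}\le(1-\kappa n_t^{-2})Y_t+Cn_t^{-2}.$$

The function $\sqrt{\mathcal L-\mathcal L^\star}$ is $C/n$-Lipschitz near $\theta^t$. So the martingale differences $\zeta_t=(Y_{t+1}-\mathbb E_tY_{t+1})1_{\{t<\sigma\}}$ satisfy $|\zeta_t|\le C/n_t$.

The deterministic weights $\Pi_{k,t}=\prod_{k\le i<t}(1-\kappa n_i^{-2})$ satisfy $\sum_{k<t}\Pi_{k+1,t}n_k^{-2}\le1/\kappa$, by telescoping. Hence, for $t\le\sigma$,

$$Y_t\le\Pi_{0,t}Y_0+C+\sum_{k<t}\Pi_{k+1,t}\zeta_k.$$

By Azuma's inequality, the last sum exceeds $x$ with probability at most $e^{-cx^2}$. Take $x=n_t^{1/4}$ and use Lemma B.1(c). With probability tending to one, for all $t\le\min\{\sigma,T\}$,

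$$d_t\le CY_t/n_t\le C(d_0+N_0^{-3/4})=:\varepsilon_T.$$

This forces $\sigma>T$.

Finally, for $t\ge T/2$ we have $\Pi_{0,t}Y_0\le C\tau^{1/4}\exp(-cT\tau^{-2/3})\to0$. So $Y_t=O_P(1)$. ∎

From now on we stop the run when (4) first fails, and set later martingale differences to zero. This changes probabilities by $o(1)$. Under (4), $u^t$ lies in a fixed compact subset of $\mathcal M$, and $\|\theta^t/N_t-u^t\|\le C\varepsilon_T$. This proves the first statement of Proposition 4.1.

### B.3 Proofs of Theorem 3.1 and Proposition 4.1

**Lemma B.4.** Let $t_0\ge T/2$. Put $n=n_{t_0}$, $N=N_{t_0}$, $u=u^{t_0}$, $h=\eta/N^2$ and $J=I-hH(u)$. Let $y_k=a^{-k}\theta^{t_0+k}-Nu$. Define $y_0^\circ=y_0$ and

$$y_{k+1}^\circ=Jy_k^\circ-\rho h\chi_{t_0+k}\nabla G(u)-\frac\eta N\nabla\mathcal L_{\xi_{t_0+k}}(u).$$

If $\ell=O(n^2)$ and $t_0+\ell\le T$, then $\max_{k\le\ell}\|y_k^\circ\|=O_P(1)$ and $\max_{k\le\ell}\|y_k-y_k^\circ\|=o_P(1)$.

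*Proof.* Lemma B.3 gives $y_0=O_P(1)$. The noise terms are centered and of size $O(1/n)$, and $\ell h=O(1)$. Doob's and Gronwall's inequalities give the first claim.

Let $\hat g$ be the normalized minibatch gradient. Homogeneity gives

$$y_{k+1}=y_k-\eta a^{-2k-1}\nabla\mathcal L_\xi(Nu+y_k+a^{-k}\chi\rho\hat g).$$

Here $a^{-2k-1}$ and $a^{-k}$ are $1+O(1/n)$, by Lemma B.1(b). Also,

$$\nabla G=\mathbb E\big[\nabla^2\mathcal L_\xi\,\nabla\mathcal L_\xi/\|\nabla\mathcal L_\xi\|\big].\tag{5}$$

Expand around $Nu$, as long as $\|y_k\|\le n^{1/4}$. Then $y_k$ satisfies the recursion of $y_k^\circ$ up to two errors. One is a martingale difference of size $O((1+\|y_k\|)/n^2)$. The other is a remainder of size $O((1+\|y_k\|^2)/n^3)$.

The maximal partial sums of these errors over $\ell$ steps are $O_P(n^{-3/4})$ and $O(n^{-1/2})$. By Gronwall's inequality, $y_k-y_k^\circ=o_P(1)$ uniformly, up to and including the first time that $\|y_k\|>n^{1/4}$. By the first claim, that time exceeds $\ell$ with probability tending to one. ∎

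**Proof of Proposition 4.1.** At the switch $n\asymp\tau^{1/4}$. Apply Lemma B.4 to both runs and subtract. The noise cancels and leaves $-\rho h\sum_{k<t-t_0}J^k\nabla G(u)$. This differs from the stated integral by $o(1)$, and $a^{t-t_0}\to1$. ∎

**Proof of Theorem 3.1.** By Lemma B.1(a), it suffices to show that both quantities are $\asymp_Pn_T^{-2}$. For the Hessian this follows from (4) and homogeneity, because $H\ne0$ on $\Gamma$.

For the loss, apply Lemma B.4 with $\ell=\lceil n_T^2\rceil$ and $t_0=T-\ell$. By Lemma B.1(b), $t_0\ge T/2$ and $n_{t_0}\sim n_T$. We obtain

$$N^2(\mathcal L(\theta^T)-\mathcal L^\star)=\tfrac12y_\ell^{\circ\top}H(u)y_\ell^\circ+o_P(1)=O_P(1).$$

Since $\operatorname{Tr}(\Sigma H)(u)\ge c$, some unit eigenvector $v$ of $H(u)$ has eigenvalue at least $c'$ and satisfies $v^\top\Sigma(u)v\ge c'$. Given the past at $t_0$, $\langle v,y_\ell^\circ\rangle$ is a constant plus a sum of independent centered terms of size $O(1/n)$. Its variance is bounded below because $\ell h\asymp1$. The Berry–Esseen theorem gives

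$$\mathbb P(|\langle v,y_\ell^\circ\rangle|\le x)\le Cx+o(1),$$

which proves the lower bound. ∎

### B.4 Proof of Theorem 4.2

Put $\alpha_t=\chi_t\eta\rho G(u^t)/(aN_t^3)$. Under (4), $\alpha_t\asymp\chi_tn_t^{-3}$.

**Lemma B.5.** Let $I=[t_0,t_1]$ be deterministic with $A(I)\le A$, and put $s_t=\sum_{t_0\le k<t}\alpha_k$. Let $x>0$. Outside an event of probability at most $Ce^{-cx^2/B(I)}$, (4) implies that for all $t\in I$,

$$\|u^t-\psi_{s_t}(u^{t_0})\|+\Big|\log\frac{N_t}{a^{t-t_0}N_{t_0}}-s_t\Big|\le C_A\big(x+\varepsilon_T+B(I)\big).$$

*Proof.* Write $v=\theta^t/N_t$, $u=u^t$, $h=\eta/(aN_t^2)$ and $r=\chi_t\rho/N_t$. By homogeneity,

$$\frac{\Phi(\theta^{t+1})}{aN_t}=\Phi\big(v-h\nabla\mathcal L_\xi(v+r\hat g)\big)=:u+\omega,\qquad\|\omega\|\le Cn_t^{-2}.$$

By (5), the gradient in this formula has mean $\nabla\mathcal L(v)+r\nabla G(v)+O(r^2)$. Since $\partial\Phi(v)\nabla\mathcal L(v)=0$ and $h^2+hr^2=O(n_t^{-4})$,

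$$\mathbb E_t\omega=-hr\,\partial\Phi(v)\nabla G(v)+O(n_t^{-4}).$$

The function $G$ is homogeneous of degree $-1$. Therefore

$$\partial\Phi(u)\nabla G(u)=P\nabla G(u)=-G(u)u+\operatorname{grad}_{\mathcal M}G(u).$$

Replacing $v$ by $u$ gives

$$\mathbb E_t\omega=\alpha_t\big(u-\operatorname{grad}_{\mathcal M}\log G(u)\big)+O(\varepsilon_T\alpha_t+n_t^{-4}).$$

Now separate the direction and the norm of $u+\omega$:

$$u^{t+1}=u^t-\alpha_t\operatorname{grad}_{\mathcal M}\log G(u^t)+\zeta_t+O(\varepsilon_T\alpha_t+n_t^{-4}),$$

$$\log\frac{N_{t+1}}{aN_t}=\alpha_t+\zeta_t'+O(\varepsilon_T\alpha_t+n_t^{-4}).$$

The martingale differences $\zeta_t,\zeta_t'$ are bounded by $Cn_t^{-2}$. By the maximal form of Azuma's inequality, their partial sums on $I$ are at most $x$, outside an event of the stated probability.

Summing the second recursion gives the claim for the norm. The first recursion is a perturbed Euler scheme for $\psi$, with total time $O(A)$ and $\sum\alpha_t^2\le CB(I)$. Both the scheme and the flow stay in a fixed compact set, on which the vector field is Lipschitz. Gronwall's inequality finishes the proof. ∎

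**Proof of (i).** By Lemma B.1(d), we can choose $t_0$ so that $A([t_0,T])$ is bounded and large enough to make $s_T\ge s$. Then $B=B([t_0,T])\to0$. Apply Lemma B.5 with $x=B^{1/4}$.

**Proof of (ii).** The window $[t_1,T]$ has $A=0$. So the same argument gives $u^T=u^{t_1}+o_P(1)$.

The open set $U$ is forward invariant. By compactness, $\psi_{s_0}(Q)\subset U$ for some $s_0$. The critical values of $G$ form a closed null set, by properness and Sard's theorem. Choose an interval $[\gamma_1,\gamma_2]$ free of them, with

$$\max_{\psi_{s_0}(Q)}G<\gamma_1<\gamma_2<\gamma.$$

The sets $U_i=U\cap\{G\le\gamma_i\}$ are compact, and $U_2$ is a neighborhood of $U_1$. The gradient is bounded away from zero between the two levels. After increasing $s_0$, we therefore have $\psi_s(Q\cup U_2)\subset U_1$ for all $s\ge s_0$.

We have $A([t_0,t_1])=A([0,T])\to\infty$. Cut $[t_0,t_1]$ into consecutive windows with $A\le A(I)\le3A$. Take the constant $A$ so large that each window has flow time at least $s_0$.

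During SAM, both $q_t$ and $D_t$ are nondecreasing. By Lemma B.1(a), a window that starts at $t$ therefore has $B(I)\le C/n_t$. Apply Lemma B.5 to it with $x=n_t^{-1/4}$. The errors tend to zero uniformly. The failure probabilities sum to $o(1)$, by Lemma B.1(c).

By induction, if $u^{t_0}\in Q$, every window ends in $U_2$. So $u^{t_1}\in U_2$, and $u^T\in U$ outside an event of probability $o(1)$.

For the last claim, $u^\star$ is a strict local minimizer. Hence the component of $\{G<\gamma\}$ that contains it shrinks to $u^\star$ as $\gamma\downarrow G(u^\star)$. ∎

### B.5 Proof of Theorem 5.1

**Step 1: convergence to the diffusion.** Put $\beta_t=q_t^{-4}$, so that $q_{t+1}=aq_t(1+a^{-4}\beta_t)^{1/4}$. Since $q_T/N_0\to\infty$, we have $\sum_{t<T}\beta_t\to\infty$. Also $\max_t\beta_t\to0$.

Fix $s$, and let $t_0$ be the last time with $\sum_{t_0\le t<T}\beta_t\ge s$. For $t\ge t_0$ we have $q_T\le C_sa^{T-t}q_t$ and $D_T\ge a^{3(T-t)}D_t$. Hence

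$$\max_{t_0\le t\le T}\frac{D_t}{q_t^3}+\sum_{t_0\le t<T}\frac{\chi_t}{q_t^3}\le C_sR\to0.\tag{6}$$

Put $\tilde\theta^t=\theta^t/q_t$ and $z_t=\Phi(\tilde\theta^t)$. By (4), (6) and Lemma B.1(a), for large $T$ the points $z_t$ of this window lie in a compact subset of $\Gamma$ that does not depend on $s$. Also $\tilde\theta^t-z_t\to0$ uniformly.

The update is

$$\tilde\theta^{t+1}=(1+a^{-4}\beta_t)^{-1/4}\Big(\tilde\theta^t-\frac{\eta\sqrt{\beta_t}}a\nabla\mathcal L_\xi(\tilde\theta^t+\chi_t\rho\hat g/q_t)\Big).$$

Let $b$ be the drift in (2). Expand $\Phi$ to second order and use $\partial\Phi\,\nabla\mathcal L=0$. Uniformly on the window, $\|z_{t+1}-z_t\|\le C\sqrt{\beta_t}$ and

$$\mathbb E_t[z_{t+1}-z_t]=\beta_t\big(b(z_t)+o(1)\big)+O(\chi_tq_t^{-3}),$$

$$\operatorname{Cov}_t(z_{t+1})=\beta_t\big(\eta^2P\Sigma P(z_t)+o(1)\big).$$

By (6), the terms $O(\chi_tq_t^{-3})$ sum to $o(1)$. The bounds on the increments give tightness. Let $\mathcal A$ be the generator of (2). For smooth $f$, Taylor's theorem shows that $f(z_t)-\sum_{t_0\le k<t}\beta_k\mathcal Af(z_k)$ is a martingale up to a uniform $o(1)$. So every limit solves the martingale problem of (2).

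This problem is well posed, because the square root of a smooth positive semidefinite matrix is locally Lipschitz (Stroock & Varadhan, 1979, Chapter 5). This proves (i).

**Step 2: coordinates.** Now impose Assumption 3. Write $z$ in the coordinates $w=\bar z\in\bar\Gamma$ and $x_j=\|z_j\|^4$. The identity $\|\Phi_j(\theta)\|^2=\|\theta_j\|^2$, differentiated twice, and Itô's formula give

$$dx_j=\big(2\eta^2v_j(w)-x_j\big)\,ds,\qquad v_j(w)=\mathbb E\|\nabla_j\mathcal L_\xi(w)\|^2.$$

The noise term vanishes by (3). Hence $\mathcal K=\bar\Gamma\times[x_-,x_+]^m$ is forward invariant for small $x_->0$ and large $x_+$. We take it to contain the compact set of Step 1.

On the tangent space of $\Gamma$, the kernel of $P\Sigma P$ consists exactly of the $m$ scaling directions. So $P\Sigma P$ has constant rank and a smooth square root. The equation for $w$ thus has smooth coefficients, and its noise matrix maps onto $T_w\bar\Gamma$.

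Let $\mathsf P_s$ be the transition semigroup on $\mathcal K$, and let $f$ be $1$-Lipschitz with $|f|\le1$.

**Step 3: nearby starting points.** We claim that, uniformly in $s$,

$$|\mathsf P_sf(z)-\mathsf P_sf(z')|\le C\|z-z'\|.\tag{7}$$

Drive two copies by the same Brownian motion. Add to $w'$ the drift $\Lambda\bar P_{w'}(w-w')$, where $\bar P_{w'}$ projects onto $T_{w'}\bar\Gamma$. There is $r_0>0$ such that $\|\bar P_{w'}(w-w')\|^2\ge\frac12\|w-w'\|^2$ whenever $\|w-w'\|\le r_0$. In that range, Itô's formula gives

$$d\|w-w'\|^2\le\big[(C_2-\Lambda)\|w-w'\|^2+C_2\|x-x'\|^2\big]ds+d(\text{martingale}),$$

$$d\|x-x'\|^2\le\big[C_2\|w-w'\|^2-\|x-x'\|^2\big]ds.$$

For large $\Lambda$, the process $X=\|w-w'\|^2+2C_2\|x-x'\|^2$ has drift at most $-X/2$. Turn off the added drift at the first time $\sigma$ that $X\ge r_0^2$. Then

$$\mathbb P(\sigma<\infty)\le X_0/r_0^2,\qquad\mathbb EX_{s\wedge\sigma}\le X_0,\qquad\mathbb E\int_0^\sigma X\,ds\le2X_0.$$

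Because the noise matrix is onto, the added drift is a shift of the Brownian motion whose squared speed is at most $CX$. By Girsanov's theorem and Pinsker's inequality, it changes the law of the second copy by at most $C\sqrt{X_0}$ in total variation. Together these bounds prove (7).

**Step 4: arbitrary starting points.** Fix $w^\star\in\bar\Gamma$, and consider the open ball of radius $r$ around $(w^\star,2\eta^2v(w^\star))$. From any point of $\mathcal K$, a control can move $w$ to $w^\star$ in unit time and hold it there. The state is then in the ball at a time $s_1$ that depends only on $r$.

By the support theorem (Stroock & Varadhan, 1972), a diffusion stays near any controlled path with positive probability. So the process is in the ball at time $s_1$ with positive probability. This probability is lower semicontinuous in the starting point, so it is at least some $p>0$ on $\mathcal K$.

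Run two independent copies until both are in the ball at a multiple of $s_1$, and then apply (7). This gives

$$\sup_{z,z'\in\mathcal K}|\mathsf P_sf(z)-\mathsf P_sf(z')|\le Cr+2(1-p^2)^{\lfloor s/s_1\rfloor}.$$

A Feller semigroup on a compact space has an invariant law $\pi$. Since $r$ is arbitrary, $\mathsf P_sf\to\int f\,d\pi$ uniformly on $\mathcal K$. In particular, $\pi$ is unique and does not change when $\mathcal K$ is enlarged.

By Step 1, for every $s$, each subsequential limit law of $z_T$ has the form $\mu_s\mathsf P_s$ with $\mu_s$ supported on $\mathcal K$. It must therefore equal $\pi$. Since $\theta^T/\tau^{1/4}-z_T\to0$ in probability, (ii) follows. ∎

### B.6 Proofs of Corollary 5.2 and Theorem 5.3

**Proof of Corollary 5.2.** For this schedule, $R\asymp\tau^{1/4}a^{3(T-K)}$. We have $\log a=-\delta+O(\delta^2)$ and $\delta\log\tau\to0$. Hence $R\to\infty$ exactly when $\Delta\to-\infty$, and $R\to0$ exactly when $\Delta\to+\infty$. Now apply Theorems 3.1, 4.2(ii) and 5.1.

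If $\nu<\infty$, then $cT/\log T\le\tau\le T$, and so

$$\Delta/\log T\to(1-\varphi)\nu-\tfrac1{12}.$$

If $\nu=\infty$, then $\Delta\to+\infty$ because $\tau\le T$. ∎

**Proof of Theorem 5.3.** Let $t_0=T-K$. Theorem 5.1, applied with horizon $t_0$, gives $\theta^{t_0}/\tau_{t_0}^{1/4}\Rightarrow Z$.

(i) Here $\tau_{t_0}\sim\tau$ and $a^K\to1$. The window $[t_0,T]$ has bounded $A$, and $B=O(K/\tau)\to0$. Put $z=\Phi(\theta^{t_0})/\tau^{1/4}$. By Lemma B.5, uniformly on the window,

$$\theta^t/\tau^{1/4}=e^{s_t}\|z\|\,\psi_{s_t}(u^{t_0})+o_P(1).$$

By the formula for $P\nabla G$ in the proof of that lemma, $e^s\|z\|\psi_s(u^{t_0})=\Psi_{b(s)}(z)$, where

$$b(s)=\int_0^s\frac{e^{3r}\|z\|^3}{G(\psi_r(u^{t_0}))}\,dr.$$

Approximating the integral by its Riemann sum gives

$$b(s_T)=\sum_{t_0\le t<T}\frac{\alpha_tN_t^3}{\tau^{3/4}G(u^t)}+o_P(1)=\eta\rho k+o_P(1).$$

The claim follows from the continuity of $\Psi$.

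(ii) For $m=1$ we have $\mathcal M=\bar\Gamma$. By homogeneity, the generator of (2) acts on functions of $w$ as $x^{-1}\mathcal E$, where $\mathcal E$ is a smooth elliptic operator on $\mathcal M$. Invariance of $\pi$ shows that the measure $\mathbb E_\pi[x^{-1};w\in\cdot\,]$ is annihilated by the adjoint of $\mathcal E$. By elliptic regularity and Harnack's inequality, this measure has a smooth positive density. Since $x$ is bounded above and below, the law of $Z/\|Z\|$ is equivalent to volume.

For a Morse function, the basins of the local minimizers are open and disjoint, and their union has full volume. Choose a compact subset of each basin whose interior carries all but an arbitrarily small part of the basin's mass. Since $u^{t_0}\Rightarrow Z/\|Z\|$, the portmanteau theorem and Theorem 4.2(ii) show that $u^T$ converges in law to the local minimizers, each weighted by the mass of its basin. ∎
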